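# Merging the Layers of Deep Neural Networks With Tempered Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field regime, the kernel of a deep network is also the kernel of a single layer with a suitable activation. That activation is defined by a Hermite series, which gives no control on its growth. We ask when it can be chosen tempered, a weak form of polynomial growth. Allowing a layer to mix several activations, we show that every kernel map needs one tempered activation, needs two, or cannot be realized by any finite number. We give an exact criterion for each case. The criterion separates sigmoidal activations from rectifiers. A tanh or sigmoid network of any depth has exactly the kernel of one layer with two continuous, polynomially bounded activations, and for erf one activation suffices. Two ReLU layers need exactly two tempered activations, and three or more cannot be merged with any finite number. We also treat residual connections and normalization layers.

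## 1 Introduction

One way to measure the effect of depth is to ask what a single layer cannot reproduce. At infinite width and random initialization, this becomes a question about power series. Each layer transforms the similarity of two inputs by a kernel map $\kappa(\rho)=\sum_k c_k^2\rho^k$, where the $c_k$ are the Hermite coefficients of its activation. Joudaki and Hofmann (2024) use this form to prove that the iterates $\kappa^{\circ L}$ converge to a globally attracting fixed point. They also propose Hermite analysis as a tool for designing activations, in the way Fourier analysis is used to design filters.

From this viewpoint depth appears redundant. The iterate $\kappa^{\circ L}=\sum_k p_k\rho^k$ again has non-negative coefficients. It is therefore the kernel map of the activation with Hermite coefficients $\pm\sqrt{p_k}$, for any choice of signs. However, this activation is only guaranteed to be square-integrable under the Gaussian measure, so it may grow almost like $e^{x^2/4}$. This leads to our question: *can the layers of a deep network be merged into one without giving up polynomial growth of the activation?*

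**Contributions:**

- We characterize the kernel maps of single layers with tempered activations, and show that two activations can replace any finite number.
- We prove that sigmoidal networks can be merged at every depth.
- We prove that merging $L$ ReLU layers requires two activations for $L=2$ and is impossible for every $L\ge3$.
- We show that the contrast between sigmoidal activations and rectifiers persists with residual connections and normalization.

## 2 Related works

Daniely et al. (2016) introduced the kernel map under the name dual activation, and showed that every summable non-negative power series arises from some activation. Liang and Tran-Bach (2020) used this to compress a deep kernel into one layer. Simon et al. (2022) extended the construction to the neural tangent kernel and concluded that depth does not enlarge the set of attainable kernels. These results place no restriction on growth. Simon et al. report that their polynomial truncations generally diverge in training, and they imitate a deep ReLU network by fitting a Lipschitz activation numerically. To our knowledge, exact realizability under a growth restriction has not been studied.

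A second line of work compares deep and shallow kernels through their function spaces. Bietti and Bach (2021) and Chen and Xu (2021) show that for ReLU these spaces essentially do not depend on depth. Holzmüller and Schölpple (2025) cover many other activations. That comparison is governed by the kernel near $\rho=\pm1$, and Chen and Xu already use analytic continuation to study it. Our obstruction comes from non-real singularities outside the unit disc.

We use the closed-form kernels of Williams (1997) for erf and of Cho and Saul (2009) for ReLU. Our Mellin transform arguments are of classical Paley–Wiener and Carlson type. The reduction to two activations is a factorization of Fejér–Riesz type. It splits a zero set into balanced halves, an idea central to Yulmukhametov (1999), and we obtain the split by the rounding method of Beck and Fiala (1981).

## 3 Preliminaries

Let $X,Y$ be jointly Gaussian with mean zero, unit variance and covariance $\rho$. Let $\gamma$ be the standard normal density and $\mathrm{he}_k$ the orthonormal Hermite polynomials. An activation is a real function $\psi=\sum_kc_k\mathrm{he}_k\in L^2(\gamma)$. Mehler's lemma gives
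$$\kappa_\psi(\rho):=\mathbb E\,\psi(X)\psi(Y)=\sum_{k\ge0}c_k^2\rho^k .$$
By a *kernel map* we mean a series $K(\rho)=\sum_kp_k\rho^k$ with $p_k\ge0$ and $K(1)=1$. Activations of deep networks are rescaled so that $\mathbb E\,\phi(X)^2=1$. A network whose layers have kernel maps $\kappa_1,\dots,\kappa_L$ then has kernel map $\kappa_L\circ\dots\circ\kappa_1$ in the mean-field regime.

**Definition 1.** An activation is *tempered* if it defines a tempered distribution.

Every polynomially bounded activation is tempered. If the neurons of a layer are split into groups with different activations, the layer's kernel map is the weighted average of theirs. Absorbing the weights into the activations gives the following definition.

**Definition 2.** The *activation number* $\mathsf n(K)$ is the least $n$ such that $K=\kappa_{\psi_1}+\dots+\kappa_{\psi_n}$ with all $\psi_i$ tempered. It is $\infty$ if no such $n$ exists.

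We write $\mathbb H$ for the open upper half-plane, and put
$$S=\{z:|\operatorname{Re}z|<1\},\qquad \Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$
Throughout, $\sigma=\operatorname{Re}s$ and $F^*(s)=\overline{F(\bar s)}$. Congruences are modulo 2, and $j\in\{0,1\}$ denotes a parity.

## 4 Hermite expansion of tempered activations

Temperedness of an activation corresponds to analyticity of its coefficients in the index $k$.

**Definition 3.** For $\theta\in\{0,\frac12,1\}$, let $\mathcal M_\theta$ be the class of functions $F$ that are holomorphic on some right half-plane and satisfy there, for some $C$ and $N$,
$$|F(s)|\le C|s|^N\,\Gamma(\sigma+1)^\theta .$$
Functions that agree on a right half-plane are identified.

**Proposition 1.** *An activation $\sum_kc_k\mathrm{he}_k$ is tempered if and only if there are $F_0,F_1\in\mathcal M_{1/2}$, real on the real axis, such that*
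$$\sqrt{k!}\,c_k=(-1)^{\lfloor k/2\rfloor}F_j(k)\qquad\text{for all large }k\equiv j .$$

**Definition 4.** A *symbol* of $K=\sum_kp_k\rho^k$ is a pair $P_0,P_1\in\mathcal M_1$ with $P_j(k)=k!\,p_k$ for all large $k\equiv j$. It is *positive* if $P_0(s),P_1(s)\ge0$ for all large real $s$.

**Proposition 2.** *A kernel map has at most one symbol. If it has one, it extends holomorphically to the strip $S$.*

We can now state the criterion. By convention, the zero function has no zeros of odd order.

**Theorem 1.** *Let $K$ be a kernel map.*

1. *If $K$ has a positive symbol, and some right half-plane contains no zero of odd order of $P_0$ or $P_1$, then $\mathsf n(K)=1$.*
2. *If $K$ has a positive symbol, and every right half-plane contains such a zero, then $\mathsf n(K)=2$.*
3. *If $K$ has no positive symbol, then $\mathsf n(K)=\infty$.*

**Implications.** No kernel map needs exactly three tempered activations, or any larger finite number. In addition, a single singularity in $S$ rules out merging, however far it lies from $[-1,1]$.

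As an example, consider the equation $d\rho/dt=-\rho(1-\rho)$, which Joudaki and Hofmann use, up to a time scale, as a worst case for their kernel ODE. Its time-$t$ map has $p_k=e^{-t}(1-e^{-t})^{k-1}$ for $k\ge1$. The symbol $\Gamma(s+1)e^{-t}(1-e^{-t})^{s-1}$ is positive and has no zeros. So at every time $t>0$, this flow is one layer with one tempered activation.

## 5 Merging deep networks

### 5.1 Sigmoidal activations

**Definition 5.** A kernel map is *sigmoidal* if $\kappa'(1)<\infty$ and
$$\kappa(\rho)=\kappa(0)+\int_{[0,1)}\frac{\arcsin(a\rho)}{a}\,dm(a)$$
for a finite positive measure $m\ne0$. At $a=0$ the integrand means $\rho$.

This holds whenever $\phi'(x)=\int_{[0,\infty)}e^{-\beta x^2}d\nu(\beta)$ for a finite positive measure $\nu\neq0$. Indeed, $\kappa_\phi'=\kappa_{\phi'}$ and
$$\mathbb E\,e^{-\beta X^2-\beta'Y^2}=\big((1+2\beta)(1+2\beta')-4\beta\beta'\rho^2\big)^{-1/2}.$$
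Examples are erf, arctan, tanh and the logistic sigmoid, with any gain and any additive constant. For the last two, the product formula for $\cosh$ shows that $\operatorname{sech}^2\sqrt t$ is completely monotone, and Bernstein's theorem supplies $\nu$.

**Theorem 2.** *Let $K=\kappa_L\circ\dots\circ\kappa_1$, where each $\kappa_i$ is sigmoidal.*

1. *There are continuous, polynomially bounded activations $\psi_1,\psi_2$ with $K=\kappa_{\psi_1}+\kappa_{\psi_2}$.*
2. *If all layers use $\operatorname{erf}(\beta x)$ with the same $\beta>0$, one such activation suffices.*

### 5.2 Rectifiers

The kernel map of ReLU is
$$\kappa_R(\rho)=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi},\qquad\rho=-\cos\vartheta,\quad\vartheta\in[0,\pi].$$

**Definition 6.** A kernel map is a *rectifier map* if $\kappa(\rho)=b_0+b_1\rho+b_2\kappa_R(\rho)$ with $b_0\in\mathbb R$, $b_1\ge0$ and $b_2>0$.

This includes leaky ReLU with any negative-side slope in $[0,1)$.

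**Theorem 3.**

1. *For any two rectifier maps, $\mathsf n(\tilde\kappa\circ\kappa)=2$.*
2. *For every $L\ge3$, $\mathsf n(\kappa_R^{\circ L})=\infty$. Moreover, if $\kappa_R^{\circ L}=\kappa_{\psi_1}+\dots+\kappa_{\psi_n}$ with arbitrary activations, then some $\psi_i(X)$ has an infinite moment.*
3. *For every rectifier map, $\mathsf n(\kappa^{\circ L})=\infty$ for infinitely many $L$.*

**Implications.** Under a growth restriction, depth does produce new kernels. For every $L\ge2$ and every choice of signs, the compressed activation $\sum_k\pm\sqrt{p_k}\,\mathrm{he}_k$ of a depth-$L$ ReLU network fails to be polynomially bounded.

The two families differ for a geometric reason. Sigmoidal maps preserve $\mathbb H$, so composing them creates singularities only on the real axis. A rectifier map sends a non-real point to $-1$, which is a branch point of the next layer. For ReLU, this singularity lies near $-2+2i$ at depth two, and its preimage lies in $S$ at depth three.

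## 6 Extension to normalization layers and residual connections

Joudaki and Hofmann (2024, Propositions 2 and 3) show that their residual connection of strength $r\in(0,1)$, and layer normalization after the activation, replace $\kappa$ respectively by
$$(1-r^2)\kappa(\rho)+r^2\rho\qquad\text{and}\qquad\frac{\kappa(\rho)-\kappa(0)}{1-\kappa(0)}.$$
RMS normalization, and layer normalization before the activation, leave $\kappa$ unchanged. Each operation multiplies $\kappa$ by a positive constant and adds an affine function of non-negative slope. Each therefore preserves Definitions 5 and 6.

**Corollary 1.** *Part 1 of Theorem 2 and parts 1 and 3 of Theorem 3 hold for layers with these residual connections and normalizations.*

**Implications.** The attracting fixed point does not decide whether a network can be merged. Both tanh and layer-normalized ReLU have $\rho^*=0$, while sigmoid and plain ReLU have $\rho^*=1$. In each pair, only the first can be merged at all depths.

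## 7 Discussion

The convergence of the kernel sequence is determined by the kernel map on $[-1,1]$. Whether one tempered layer can reproduce a deep network is read from the continuation of that map to the complex plane.

Our results concern exact equality of forward kernels with Gaussian preactivations. They do not address approximation, training or the neural tangent kernel, and the growth bounds in Theorem 2 are not claimed to be uniform in depth. We leave open whether one activation suffices for deep tanh networks, and whether part 3 of Theorem 3 holds for all large $L$.

## A Supplementary theorems and proofs

### A.1 Interpolation of the coefficients

**Lemma S.1.** *Let $F\in\mathcal M_\theta$. There are positive integers $n,\sigma_0$ and a continuous function $h$ on $(0,\infty)$ such that*
$$F(s)=s^n\int_0^\infty h(u)u^{s-1}du\quad(\sigma>\sigma_0),\qquad|h(u)|\le Cu^{-\sigma_0}.$$
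*For $u>1$, we have $|h(u)|\le C\sqrt u\,\exp(-\theta u^{1/\theta})$ if $\theta>0$, and $h(u)=0$ if $\theta=0$.*

*Proof.* Take $n\ge N+2$ and $\sigma_0$ large, and set
$$h(u)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}F(s)s^{-n}u^{-s}ds .$$
By Cauchy's theorem this does not depend on $\sigma\ge\sigma_0$, and $|h(u)|\le C\,\Gamma(\sigma+1)^\theta u^{-\sigma}$. For $\theta>0$ and large $u$, choose $\sigma=u^{1/\theta}$ and apply Stirling's formula. For $\theta=0$, let $\sigma\to\infty$. Mellin inversion gives the formula for $F$. ∎

**Proof of Proposition 1.** Put $a_k=\sqrt{k!}\,c_k$. The convolution $\psi*\gamma$ is entire, and its $k$-th derivative at $0$ is $a_k$. When $\psi$ is tempered, a smooth cutoff and dominated convergence show that the integrals defining $a_k$ agree with the distributional pairings.

*Necessity.* Let $\nu=\hat\psi/2\pi$, so that
$$a_k=\big\langle\nu,(i\xi)^ke^{-\xi^2/2}\big\rangle. \tag{1}$$
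By the structure theorem for tempered distributions, $\langle\nu,f\rangle=\int wf^{(n)}$ for some $n$ and some continuous, polynomially bounded $w$. For $\sigma>n$ define the holomorphic function
$$F_j(s)=i^j\int_{\mathbb R}w(\xi)\,\partial_\xi^n\big(\operatorname{sgn}(\xi)^j|\xi|^se^{-\xi^2/2}\big)\,d\xi .$$
Then $a_k=(-1)^{\lfloor k/2\rfloor}F_j(k)$ for large $k\equiv j$. For fixed $c$, Stirling's formula shows that $\int_0^\infty\xi^{\sigma+c}e^{-\xi^2/2}d\xi$ is within a polynomial factor of $\Gamma(\sigma+1)^{1/2}$. Hence $F_j\in\mathcal M_{1/2}$. Since the $a_k$ are real, we may replace $F_j$ by $(F_j+F_j^*)/2$.

*Sufficiency.* Polynomials are tempered, so we may treat the parities separately and discard finitely many terms. Apply Lemma S.1 to $F=i^{-j}F_j$ and fix a large $k_0>\sigma_0$. We may assume that $a_k=i^kF(k)$ for $k\ge k_0$ with $k\equiv j$, and that $a_k=0$ otherwise.

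For a Schwartz function $f$, take the part of $e^{\xi^2/2}f$ of parity $j$ and subtract its Taylor terms of degree less than $k_0$ at $0$. Call the result $\tilde f$, and define
$$\langle\nu,f\rangle=\int_0^\infty h(\xi)\,(\xi\partial_\xi)^n\tilde f(\xi)\,\frac{d\xi}\xi .$$
Near $0$ the integrand is $O(\xi^{k_0-\sigma_0-1})$, and at infinity $h(\xi)e^{\xi^2/2}=O(\sqrt\xi)$. The integral is therefore bounded by a Schwartz seminorm of $f$, so $\nu$ is tempered. By construction it satisfies (1) for every $k\ge0$.

Let $\psi_0$ be the tempered distribution with $\hat\psi_0=2\pi\nu$. The entire functions $\psi_0*\gamma$ and $\psi*\gamma$ have the same Taylor series. Evaluating them on the imaginary axis shows that $\gamma\psi_0$ and $\gamma\psi$ have the same Fourier transform. Thus $\psi=\psi_0$. ∎

**Proof of Proposition 2.** Apply Lemma S.1 to $P\in\mathcal M_1$ and fix a large $k_0>\sigma_0$ with $k_0\equiv j$. Set
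$$e(w)=\sum_{k\ge k_0,\ k\equiv j}\frac{w^k}{k!},\qquad T(z)=\int_0^\infty h(u)\,e(zu)\,\frac{du}u .$$
Since $e^{(k_0)}=\cosh$, we have $|e(w)|\le|w|^{k_0}\exp|\operatorname{Re}w|$. So $T$ is holomorphic on $S$. For $|z|<1$,
$$(z\partial_z)^nT(z)=\sum_{k\ge k_0,\ k\equiv j}\frac{P(k)}{k!}z^k .$$
Taking $P=P_j$ for both parities gives the extension of $K$.

If $P$ is the difference of the $j$-th components of two symbols, then $T=0$. Hence
$$T^{(k_0)}(it)=\int_0^\infty h(u)u^{k_0-1}\cos(tu)\,du=0$$
for all real $t$. This forces $h=0$, so $P=0$. ∎

The next lemma gives pointwise growth bounds.

**Lemma S.2.** *Suppose $\sum_kkc_k^2<\infty$ and $c_k=(-1)^{\lfloor k/2\rfloor}g_j(k)$ for large $k\equiv j$, where $g_0,g_1\in\mathcal M_0$. Then $\psi=\sum_kc_k\mathrm{he}_k$ is continuous and polynomially bounded.*

*Proof.* Since $\psi'\in L^2(\gamma)$, the function $\psi$ is locally absolutely continuous. It remains to bound it on $|x|>1$.

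Consider first the even part. For even $k$,
$$\mathrm{he}_k(0)=(-1)^{k/2}\left(\frac{\Gamma(\frac{k+1}2)}{\sqrt\pi\,\Gamma(\frac k2+1)}\right)^{1/2}.$$
By Stirling's formula, there is therefore $G\in\mathcal M_0$ with $c_k=\mathrm{he}_k(0)G(k)$ for large even $k$. Apply Lemma S.1 to $G$ and fix a large $k_0>\sigma_0$. Mehler's formula gives
$$M_u(x):=\sum_{k\ge k_0}u^k\mathrm{he}_k(0)\mathrm{he}_k(x)=\frac{e^{-u^2x^2/(2(1-u^2))}}{\sqrt{1-u^2}}-\sum_{k<k_0}u^k\mathrm{he}_k(0)\mathrm{he}_k(x).$$
We have $\|M_u\|_{L^2(\gamma)}\le u^{k_0}(1-u)^{-1/2}$, so $\chi=\int_0^1h(u)M_u\,du/u$ converges in $L^2(\gamma)$. The operator $x\partial_x-\partial_x^2$ multiplies $\mathrm{he}_k$ by $k$. Hence the even part of $\psi$ equals $(x\partial_x-\partial_x^2)^n\chi$ plus a polynomial, as a distribution.

On $|x|\ge1$, each $x$-derivative of $M_u$ is bounded by $Cu^{k_0}|x|^{N'}$ for some $C,N'$. For $u\le\frac12$ this is Taylor's theorem in $u$. For $u>\frac12$, the factor $e^{-1/(8(1-u^2))}$ absorbs every negative power of $1-u^2$. Differentiating under the integral gives the bound for the even part.

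The derivative of the odd part lies in $L^2(\gamma)$ and has coefficients $(-1)^{k/2}\sqrt{k+1}\,g_1(k+1)$ at large even $k$. The same argument bounds it on $|x|>1$, and integration finishes the proof. ∎

### A.2 Sums of two squares

**Lemma S.3.** *Every locally finite set $Z\subset\mathbb C$ has signs $\epsilon_z=\pm1$ with the following property. For each integer $m\ge0$ and each smooth $f$ supported in a disc of radius $2^{m+1}$,*
$$\Big|\sum_{z\in Z}\epsilon_zf(z)\Big|\le C\big(\|f\|_\infty+8^m\|D^3f\|_\infty\big), \tag{2}$$
*where $C$ is an absolute constant.*

*Proof.* By compactness of $\{\pm1\}^Z$, we may assume that $Z$ is finite. Choose $i_0<0$ so that each half-open dyadic square of side $2^{i_0}$ contains at most one point. Start with weights $\epsilon^{(i_0)}=0$, and call a point *free* while its weight lies in $(-1,1)$.

At stage $i>i_0$, consider each dyadic square of side $2^i$. The real polynomials of degree at most two on the plane form a space of dimension six. So if the square has more than six free points, we can move their weights in a direction that annihilates this space, until one weight reaches $\pm1$. Repeat until at most six are free, and call the resulting weights $\epsilon^{(i)}$. The weights eventually stop changing. Round the remaining ones arbitrarily to obtain $\epsilon$.

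A square enters stage $i$ with at most 24 free points. On that square, $\epsilon^{(i)}-\epsilon^{(i-1)}$ therefore has $\ell^1$-norm at most 48, and it annihilates quadratics. By Taylor's theorem, its pairing with $f$ is at most $C8^i\|D^3f\|_\infty$.

For $i\le m$, at most $C4^{m-i}$ squares meet the support of $f$. Summing over $i\le m$ bounds the pairing of $\epsilon^{(m)}$ with $f$ by $C8^m\|D^3f\|_\infty$. Finally, $\epsilon-\epsilon^{(m)}$ is supported on the points that are free after stage $m$. Only a bounded number of these lie in the support of $f$. ∎

**Lemma S.4.** *Let $\theta\in\{0,1\}$, and let $P\in\mathcal M_\theta$ be non-negative for large real $s$. Then $P=F_1^2+F_2^2$ with $F_1,F_2\in\mathcal M_{\theta/2}$ real on the real axis.*

*Proof.* Assume $P\ne0$, and let the hypotheses hold on $\sigma>\sigma_0$. We have $P=P^*$, and the real zeros of $P$ have even order. Let $Z$ be the set of zeros of odd order in $\mathbb H\cap\{\sigma\ge\sigma_0+1\}$. It is locally finite in $\mathbb C$, so Lemma S.3 provides signs $\epsilon_z$.

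*A potential of logarithmic size.* Fix a smooth radial probability density $\eta$ supported in the unit disc. Put
$$\eta_m=4^{-m}\eta(2^{-m}\cdot),\qquad\ell_m=\eta_m*\log|\cdot| .$$
By the mean value property, $\ell_m(s)=\log|s|$ for $|s|\ge2^m$. Hence $\ell_m-\ell_{m+1}=(\ell_0-\ell_1)(2^{-m}\cdot)$ is smooth and supported in the disc of radius $2^{m+1}$. By (2), the functions
$$v_m(s)=\sum_z\epsilon_z(\ell_m-\ell_{m+1})(s-z)$$
satisfy $\|D^av_m\|_\infty\le C_a2^{-am}$ for each $a\ge0$. So $v=\sum_{m\ge0}(v_m-v_m(0))$ converges locally uniformly with all derivatives, and
$$|v(s)|\le C\sum_{m\ge0}\min(1,2^{-m}|s|)\le C'\log(2+|s|).$$
The Laplacians telescope, and $\sum_z\epsilon_z\eta_m(\cdot-z)=O(4^{-m})$ by (2). Therefore $\Delta v=2\pi\sum_z\epsilon_z\eta(\cdot-z)$.

Now set
$$u=v+\sum_z\epsilon_z(\log|\cdot|-\ell_0)(\cdot-z),$$
where the sum is locally finite. Then $\Delta u=2\pi\sum_z\epsilon_z\delta_z$. By the Weierstrass product theorem, $u=\log|Q|$ for a meromorphic function $Q$ on $\mathbb C$ with divisor $\sum_z\epsilon_z[z]$. Applying (2) to translates of the smooth function $\eta*(\log|\cdot|-\ell_0)$ gives
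$$|(\eta*u)(s)|\le C\log(2+|s|).$$

*The factorization.* On $\sigma>\sigma_0+1$, the function $PQ/Q^*$ is holomorphic and has only zeros of even order. It therefore equals $G^2$ for a holomorphic $G$. Since $\log|G|$ is subharmonic, for $\sigma>\sigma_0+2$ we have
$$2\log|G(s)|\le(\eta*\log|P|)(s)+(\eta*u)(s)-(\eta*u)(\bar s).$$
This gives $G\in\mathcal M_{\theta/2}$. On the real axis $|Q|=|Q^*|$, so $|G|^2=P$ there. Take $F_1=(G+G^*)/2$ and $F_2=(G-G^*)/2i$. ∎

**Proof of Theorem 1.** Suppose $K=\sum_{i\le n}\kappa_{\psi_i}$ with tempered $\psi_i$, and let $F_{ij}$ be the functions from Proposition 1. Then $P_j=\sum_iF_{ij}^2$ is a positive symbol, and by Proposition 2 it is the only symbol. If $n=1$, its zeros have even order. This proves case 3 and the lower bound in case 2.

Conversely, let $K$ have a positive symbol. Write $P_j=F_{1j}^2+F_{2j}^2$ by Lemma S.4. For large $k\equiv j$, give $\psi_i$ the Hermite coefficient $(-1)^{\lfloor k/2\rfloor}F_{ij}(k)/\sqrt{k!}$. For the remaining $k$, give $\psi_1$ the coefficient $\sqrt{p_k}$ and $\psi_2$ the coefficient $0$. Then $K=\kappa_{\psi_1}+\kappa_{\psi_2}$, and both activations are tempered by Proposition 1.

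In case 1, take instead $F_{1j}$ to be a holomorphic square root of $P_j$, and $F_{2j}=0$. ∎

### A.3 Proof of Theorem 2

The function $\arcsin$ maps $\mathbb H$ into itself and extends continuously to $\overline{\mathbb H}$, where $|\arcsin z|\le C|z|$. Hence each $\kappa_i$, and therefore $K$, maps $\mathbb H$ holomorphically into itself, is continuous on $\overline{\mathbb H}$, and is $O(1+|z|)$. Values on the real axis below are limits from $\mathbb H$.

Put $J_\pm(t)=\operatorname{Im}K(\pm t)\ge0$. Cauchy's formula on $\Omega$ gives $p_k=A_j(k)$ for $k\ge2$ with $k\equiv j$, where
$$A_j(s)=\frac1\pi\int_1^\infty\big(J_+(t)-(-1)^jJ_-(t)\big)\,t^{-s-1}dt .$$
Both $A_0$ and $A_1$ belong to $\mathcal M_0$.

#### Part 1: general sigmoidal layers

It suffices to show that $A_0,A_1\ge0$ for large real $s$. Lemma S.4 then gives $A_j=g_{1j}^2+g_{2j}^2$ with $g_{ij}\in\mathcal M_0$. Define $\psi_i$ as in the proof of Theorem 1, with coefficients $(-1)^{\lfloor k/2\rfloor}g_{ij}(k)$ for large $k$. Since $\sum_kkp_k=K'(1)<\infty$, Lemma S.2 applies to both.

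Clearly $A_1\ge0$. If every $\kappa_i(0)$ vanishes, then $K$ is odd, $J_+=J_-$ and $A_0=0$. Otherwise, split the network at the first layer with $p:=\kappa_i(0)>0$. This gives
$$K(z)=M(p+f(z)),$$
where $f$ is odd and $M$ is the composition of the later layers. Both map $\mathbb H$ into itself and have non-negative Taylor coefficients, and $f(-\bar z)=-\overline{f(z)}$. If $M$ is affine, then again $J_+=J_-$.

Suppose $M$ is not affine. Then $K$ is not affine, and since it grows at most linearly, its radius of convergence $R$ is finite. Note that $J_\pm=0$ on $[0,R]$. Because all coefficients are non-negative, for $0<t<R$ the series for $f$ converges at $t$ and the series for $M$ converges at $p+f(t)$. Thus $w_0=f(R)$ is real and positive, and
$$|p-w_0|<p+w_0\le R_M,$$
where $R_M$ is the radius of convergence of $M$.

Let $z\to R$ in $\mathbb H$, so that $w=f(z)\to w_0$ in $\mathbb H$. Since $M$ is holomorphic at $p-w_0$ and real on the nearby real axis,
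$$\frac{\operatorname{Im}K(-\bar z)}{\operatorname{Im}w}=\frac{\operatorname{Im}M(p-\bar w)}{\operatorname{Im}w}\longrightarrow M'(p-w_0).$$
The Herglotz representation states that, for some $c\ge0$,
$$\frac{\operatorname{Im}M(\zeta)}{\operatorname{Im}\zeta}=c+\frac1\pi\int_{|x|\ge R_M}\frac{\operatorname{Im}M(x)}{|x-\zeta|^2}\,dx .$$
For real $|\zeta|<R_M$, the right side equals $M'(\zeta)$. Fatou's lemma therefore gives
$$\liminf\frac{\operatorname{Im}K(z)}{\operatorname{Im}w}\ge\lim_{t\uparrow p+w_0}M'(t)>M'(p-w_0).$$
The last inequality holds because $M'$ is non-constant and has non-negative coefficients.

Consequently, there are $\tau<1$ and $\delta>0$ with $J_-\le\tau J_+$ on $[R,R+2\delta]$. By Pringsheim's theorem $K$ is singular at $R$. By Schwarz reflection, $J_+$ is then not identically zero on $[R,R+\delta]$. Hence, for some $c'>0$ and all large real $s$,
$$A_0(s)\ge c'(R+\delta)^{-s}-C(R+2\delta)^{-s}>0 .$$

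#### Part 2: erf layers

Here $\kappa(z)=\arcsin(az)/\arcsin a$ with $0<a<1$, and $A_0=0$. We show that $A_1$ has no zeros in some right half-plane. Lemma S.2 with $g_0=0$ and $g_1=\sqrt{A_1}$ then gives the activation.

On $[0,1/a]$, the map $\kappa$ increases from $0$ to $\pi/(2\arcsin a)$, which exceeds $1/a$. It maps $(1/a,\infty)$ into $\mathbb H$. So the orbit of any $t\ge0$ meets the branch point $1/a$ at most once, and never meets $-1/a$.

Define $t_1>\dots>t_L>1$ by $\kappa^{\circ(i-1)}(t_i)=1/a$. Near $t_i$, the map $K$ is a holomorphic function of $\sqrt{t_i-z}$. Away from these points, $J_+$ is real-analytic. It vanishes on $[0,t_L]$, and just to the right of $t_L$ it is $\sqrt{t-t_L}$ times a positive analytic function. For large $t$ all $L$ iterates have large modulus, so $K'$ and $K''$ are bounded.

Put $q(u)=\frac d{du}J_+(t_Le^u)$. Integration by parts gives
$$A_1(s)=\frac{2t_L^{-s}}{\pi s}\int_0^\infty q(u)e^{-su}du .$$
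We can write $q=bu^{-1/2}+q_1$, where $b>0$ and $q_1$ is absolutely continuous on some interval $[0,\delta]$. The contribution of $q_1$ on this interval is $O(1/|s|)$.

On $[\delta,\infty)$, let $d(u)$ be the distance from $u$ to the points $\log(t_i/t_L)$. Then
$$|q_1|\le Ce^{2u}(1+d^{-1/2}),\qquad|q_1'|\le Ce^{2u}(1+d^{-3/2}).$$
Estimate the integral directly where $d\le1/|s|$, and integrate by parts elsewhere. For $\sigma\ge3$, both contributions are $O(e^{-\delta\sigma}|s|^{-1/2})$. Altogether,
$$\int_0^\infty q(u)e^{-su}du=b\sqrt{\pi/s}\,\big(1+O(|s|^{-1/2})+O(e^{-\delta\sigma})\big).$$
This is non-zero for large $\sigma$. ∎

### A.4 Proof of Theorem 3

The relation $z=-\cos\vartheta$ maps the strip $0<\operatorname{Re}\vartheta<\pi$ conformally onto $\Omega$, and its upper half onto $\mathbb H$. So a rectifier map extends to $\Omega$, with $\kappa'=b_1+b_2\vartheta/\pi$. It extends continuously from $\mathbb H$ to $\overline{\mathbb H}$, and $|\kappa(z)|\asymp|z|\log|z|$ at infinity.

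The function $\sin\vartheta-\vartheta\cos\vartheta$ is odd and has a triple zero at $0$. Substituting $\vartheta=2\arcsin\sqrt{(1+w)/2}$ gives
$$\kappa_R(w)=(1+w)^{3/2}E(w), \tag{3}$$
where $E$ is holomorphic on $\mathbb C\setminus[1,\infty)$ and $c:=E(-1)>0$. The identity $\kappa_R(w)=w+\kappa_R(-w)$ gives the corresponding expansion at $1$.

**Lemma S.5.** *Let $\kappa$ be a rectifier map. Then $\kappa'\neq0$ on $\Omega$, $\kappa(S)\subset\Omega$, and $\kappa(\Omega)$ avoids $[1,\infty)$. There is exactly one $z_1\in\mathbb H$ with $\kappa(z_1)=-1$, and it satisfies $\operatorname{Re}z_1<-1$.*

*Proof.* We have $\operatorname{Re}\kappa'>0$ on $\Omega$. Integrating along segments gives
$$\operatorname{Re}\frac{\kappa(z)-\kappa(w)}{z-w}>0\qquad(z\in\mathbb H,\ w\in\overline{\mathbb H},\ z\ne w). \tag{4}$$
In particular, $\kappa$ is injective on $\mathbb H$.

For real $|x|>1$, the boundary value of $\vartheta$ has positive imaginary part. Hence $\operatorname{Im}\kappa(x)$ is negative for $x<-1$, zero on $[-1,1]$, and positive for $x>1$. Since $\partial_y\operatorname{Im}\kappa=\operatorname{Re}\kappa'>0$, we get $\operatorname{Im}\kappa(z)>0$ for all $z\in\mathbb H$ with $\operatorname{Re}z\ge-1$. With conjugation symmetry, this shows $\kappa(S)\subset\Omega$.

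If $z\in\mathbb H$ and $\kappa(z)$ is real, it follows that $\operatorname{Re}z<-1$. Then (4) with $w=-1$ gives $\kappa(z)<\kappa(-1)$. We have $|\kappa(-1)|<1$, because $\kappa$ has both even and odd terms. So $\kappa(\Omega)$ avoids $[1,\infty)$.

Consider the points of $(-\infty,\kappa(-1))$ that lie in $\kappa(\mathbb H)$. This set is non-empty, since $\operatorname{Im}\kappa$ takes both signs on $\mathbb H$, and it is open. It is also relatively closed, since $\kappa\to\infty$ at infinity and $\kappa(\mathbb R)$ misses this ray. Hence it is the whole ray, which contains $-1$. ∎

#### Part 1: two layers

Let $K=\tilde\kappa\circ\kappa$. By (3),
$$K=\tilde b_0+\tilde b_1\kappa+\tilde b_2(1+\kappa)^{3/2}E(\kappa).$$
By Lemma S.5, this extends holomorphically to the star-shaped domain obtained by removing the four rays $\zeta[1,\infty)$, for $\zeta\in\{1,-1,z_1,\bar z_1\}$. The extension has continuous one-sided boundary values and is $O(|z|^2)$ at infinity.

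At each tip $\zeta$,
$$K(z)=\text{affine}+\beta_\zeta(1-z/\zeta)^{3/2}+O(|z-\zeta|^2).$$
The coefficients at the real tips are
$$\beta_1=c\big(b_2\tilde\kappa'(1)+\tilde b_2\kappa'(1)^{3/2}\big),\qquad\beta_{-1}=c\,b_2\,\tilde\kappa'(\kappa(-1)).$$
Thus $\beta_1>\beta_{-1}>0$. Also $\beta_{z_1}\ne0$, since $\kappa'(z_1)\ne0$.

Let $D_\zeta(t)=K(\zeta te^{+i0})-K(\zeta te^{-i0})$ be the jump across a ray. For $t\ge1$, it equals $2i\beta_\zeta(\log t)^{3/2}+O(t^2\log^2t)$. Cauchy's formula gives $p_k=\sum_\zeta\zeta^{-k}B_\zeta(k)$ for $k\ge3$, where on $\sigma\ge3$
$$B_\zeta(s):=\frac1{2\pi i}\int_1^\infty D_\zeta(t)t^{-s-1}dt=\frac{\Gamma(5/2)}\pi\beta_\zeta s^{-5/2}+O(\sigma^{-3}). \tag{5}$$
Write $\lambda=\operatorname{Log}(-z_1)=a-ib$, so that $a>0$ and $0<b<\pi/2$. Define
$$A_j(s)=B_1(s)+(-1)^j\big(B_{-1}(s)+e^{-\lambda s}B_{z_1}(s)+e^{-\bar\lambda s}B_{\bar z_1}(s)\big).$$
Then $A_j(k)=p_k$ for large $k\equiv j$. Since $\operatorname{Re}z_1<-1$,
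$$\big|\Gamma(s+1)e^{-\lambda(s+1)}\big|=\Big|\int_0^\infty u^se^{z_1u}du\Big|\le\Gamma(\sigma+1),$$
and likewise for $\bar\lambda$. So $P_j=\Gamma(s+1)A_j$ is the symbol of $K$. It is real on the real axis by conjugation symmetry. It is positive by (5), because $\beta_1>\beta_{-1}>0$.

It remains to find zeros of odd order. Choose $s_0$ with $\beta_{z_1}e^{-\lambda s_0}=-(\beta_1+\beta_{-1})$, and set
$$s_n=s_0-\frac{2\pi in}\lambda=s_0+\frac{2\pi n(b-ia)}{|\lambda|^2}.$$
Then $\operatorname{Re}s_n\asymp|s_n|\to\infty$ and $\operatorname{Re}(\bar\lambda s_n)\to\infty$. By (5), locally uniformly in $w$,
$$s_n^{5/2}A_0(s_n+w)\longrightarrow\frac{\Gamma(5/2)}\pi(\beta_1+\beta_{-1})(1-e^{-\lambda w}).$$
By Hurwitz's theorem, $P_0$ has a simple zero near $s_n$ for all large $n$. Theorem 1 gives $\mathsf n(K)=2$.

#### Continuation through further layers

Let
$$g(\vartheta)=b_0-b_1\cos\vartheta+\frac{b_2}\pi(\sin\vartheta-\vartheta\cos\vartheta),\qquad\text{so that}\qquad g'(\vartheta)=\Big(b_1+\frac{b_2\vartheta}\pi\Big)\sin\vartheta .$$
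A *model of depth $\ell$* consists of a connected Riemann surface $\Sigma$, a surjective holomorphic map $u:\Sigma\to S$, and a holomorphic function $v$ on $\Sigma$. We require $v=\kappa^{\circ\ell}\circ u$ near some base point over $0$. If $\kappa^{\circ\ell}$ has a holomorphic extension $\Phi_\ell$ to $S$, the identity theorem gives $v=\Phi_\ell\circ u$ on all of $\Sigma$.

Given a model, let $\Sigma'$ be the Riemann surface over $\Sigma$ of the principal germ of $\vartheta=\arccos(-v)$ at the base point, with its branch points included. The cosine is a branched covering of $\mathbb C$, so the projection $\Pi:\Sigma'\to\Sigma$ is also a branched covering. In particular, it is onto. Then $(\Sigma',u\circ\Pi,g(\vartheta))$ is a model of depth $\ell+1$.

#### Part 2: at least three ReLU layers

By Lemma S.5, $H=\kappa_R\circ\kappa_R$ is holomorphic on $S$, avoids $[1,\infty)$, and has non-vanishing derivative. Appendix B provides $z_2\in S$ with $H(z_2)=-1$. Hence
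$$\Sigma=\{(z,y)\in S\times\mathbb C:y^2=1+H(z)\}$$
is a connected Riemann surface. By (3), the functions $u=z$ and $v=y^3E(H(z))$ make it a model of depth three. At $(z_2,0)$, the local degrees of $v$ and $u$ are 3 and 2.

Pass to successive models, each time choosing a point above the previous one. For ReLU, $g'=\vartheta\sin\vartheta/\pi$. So $g$ and $\cos$ have the same local degree at every $\vartheta\ne0$, and they have degrees 3 and 2 at $\vartheta=0$. Each step therefore multiplies the ratio $\deg v/\deg u$ by $1$ or by $3/2$.

At depth $L\ge3$, this ratio is $(3/2)^r$ with $r\ge1$, which is not an integer. This is incompatible with $v=\Phi_L\circ u$. So $\kappa_R^{\circ L}$ does not extend to $S$, and $\mathsf n(\kappa_R^{\circ L})=\infty$ by Proposition 2 and Theorem 1.

Finally, suppose all moments of $\psi(X)$ are finite. Hölder's inequality gives $\int|\psi(x)|e^{-\varepsilon x^2}dx<\infty$ for every $\varepsilon>0$. Then
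$$\kappa_\psi(z)=\frac1{2\pi\sqrt{1-z^2}}\iint\psi(x)\psi(y)\exp\Big(-\frac{(x+y)^2}{4(1+z)}-\frac{(x-y)^2}{4(1-z)}\Big)dx\,dy$$
is holomorphic on $S$. So $\kappa_R^{\circ L}$ is not a finite sum of such maps.

#### Part 3: general rectifier maps

Suppose $\kappa^{\circ\ell}$ has a holomorphic extension $\Phi_\ell$ to $S$ for all large $\ell$. Since $|\vartheta|\to\infty$ as $|\cos\vartheta|\to\infty$, there is $T>0$ such that $|g(\vartheta)|\ge2|\cos\vartheta|$ whenever $|\cos\vartheta|\ge T$. Starting from the trivial model of depth zero, we obtain
$$|\Phi_\ell(iT)|\ge2^\ell T . \tag{6}$$

The function $\vartheta_\ell=\frac\pi{b_2}\big(\Phi_{\ell+1}'/\Phi_\ell'-b_1\big)$ is meromorphic on $S$. By the chain rule, it equals $\arccos(-\Phi_\ell)$ near $0$. Thus $-\cos\vartheta_\ell=\Phi_\ell$ away from its poles, which rules out poles. Moreover,
$$g(\vartheta_\ell)=-\cos\vartheta_{\ell+1}. \tag{7}$$

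For integers $m\ge0$, we have $g(m\pi)=b_0-(-1)^m(b_1+b_2m)$, and $g'\ne0$ between consecutive points $m\pi$. So there are infinitely many $w$ with $g(w)=1$ and $g'(w)\ne0$. If $\vartheta_\ell(z)$ is such a $w$, then $\sin\vartheta_{\ell+1}(z)=0$, and differentiating (7) gives $\vartheta_\ell'(z)=0$.

We use the following classical criterion (see Bergweiler, 1998): for five fixed distinct values, the meromorphic functions on a domain that never take any of these values with multiplicity one form a normal family. Hence $\{\vartheta_\ell\}$ is normal. Its members are holomorphic and $\vartheta_\ell(0)\in[0,\pi]$, so it is locally bounded. This contradicts (6).

Therefore infinitely many iterates do not extend to $S$, and they have $\mathsf n=\infty$. ∎

## B Locating the ReLU singularity

We show that some $z_2\in S$ satisfies $\kappa_R(\kappa_R(z_2))=-1$. The following values come from $\pi\kappa_R=\sin\vartheta+\vartheta z$ and $\pi\kappa_R'=\vartheta$. They are accurate to $10^{-3}$.

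| $z$ | $\vartheta$ | $\sin\vartheta$ | $\kappa_R(z)$ | $\lvert\kappa_R'(z)\rvert$ |
|---|---|---|---|---|
| $-2+2i$ | $\arccos\frac{\sqrt{13}-\sqrt5}2+i\operatorname{arccosh}\frac{\sqrt{13}+\sqrt5}2$ | $\sqrt{1+8i}$ | $-0.9464+0.0139i$ | $0.6102$ |
| $4.95i$ | $\frac\pi2+i\log10$ | $5.05$ | $-2.0206+2.4750i$ | $0.8872$ |

On $\mathbb H$ we have $|\kappa_R''(z)|=\pi^{-1}|1-z^2|^{-1/2}\le1/(\pi\operatorname{Im}z)$.

On the circle of radius $0.1$ about $-2+2i$, expand $\kappa_R+1$ to first order. The linear term has modulus above $0.060$. The constant term has modulus below $0.057$, and the remainder below $0.001$. By Rouché's theorem, the root $z_1$ of Lemma S.5 lies inside this circle.

On the circle of radius $0.7$ about $4.95i$, expand $\kappa_R-z_1$ in the same way. The linear term has modulus above $0.62$. The constant term has modulus below $0.58$, and the remainder below $0.02$. So this circle encloses a point $z_2$ with $\kappa_R(z_2)=z_1$. Since $|\operatorname{Re}z_2|<0.7$, it lies in $S$. ∎
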